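\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\dtau}{\mathbb{D}_{\tau_n}}
\newcommand{\wn}{\mathbb{W}_n}
\newcommand{\gcn}{\mathbb{GL}(n,\mathbb{C})}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\subspan}{span}
\DeclareMathOperator{\Bdiag}{Bdiag}
\DeclareMathOperator{\OffBdiag}{OffBdiag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{{\sc Remark}}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{General Joint Block Diagonalization and Eigenvectors of a Matrix Polynomial: Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

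\begin{abstract}
The general joint block diagonalization (GJBD) problem asks for a nonsingular $W$ that splits all of $W^{\HH}A_0W,\dots,W^{\HH}A_pW$ into the largest possible number of common diagonal blocks. Cai, Cheng and Shi proved that any $n$ linearly independent eigenvectors of the $n\times n$ polynomial $\sum_i\lambda^iA_i$, suitably ordered, solve this problem over $\mathbb{C}$, provided that their eigenvalues have geometric multiplicity one. We prove this in a few lines from the fact that commuting matrices preserve each other's kernels. Under the same hypothesis, all solutions are equivalent, whether $W$ is required to be complex, real, unitary or orthogonal. We also give a direct proof of their bound for the approximate problem, with fewer hypotheses and a constant that is no larger. In that bound one quantity has to be replaced by its reciprocal, and we show that the printed version is false.

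\vskip 2mm
\noindent{\bf Key words.} general joint block diagonalization, matrix polynomial, commuting matrices.

\vskip 2mm
\noindent{\bf MSC.} 15A69, 65F15.
\end{abstract}

\section{Introduction}\label{sec:intro}

Several matrices that can be brought to block diagonal form by one congruence describe a problem that falls into independent parts. This is how groups of dependent sources are separated in independent subspace analysis, and how symmetric semidefinite programs are reduced; see \cite{ccs} and its references. Often the number and the sizes of the blocks have to be found together with the congruence. We begin by fixing the terminology, which is that of \cite{ccs}.

\begin{definition}
A \emph{partition} of $n$ is a list $\tau_n=(n_1,\dots,n_t)$ of positive integers with sum $n$. It divides an $n\times n$ matrix $A$ into blocks $A_{k\ell}$ of size $n_k\times n_\ell$. Put
\[
\Bdiag_{\tau_n}(A)=\diag(A_{11},\dots,A_{tt}),\qquad \OffBdiag_{\tau_n}(A)=A-\Bdiag_{\tau_n}(A),
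\]
and let $\dtau$ consist of the complex matrices with $\OffBdiag_{\tau_n}(A)=0$.
\end{definition}

\begin{definition}
Let $\mathcal{A}=\{A_i\}_{i=0}^p\subset\mathbb{C}^{n\times n}$, $p\ge1$. A nonsingular $W$ is a \emph{$\tau_n$-diagonalizer} of $\mathcal{A}$ if $W^{\HH}A_iW\in\dtau$ for every $i$.
\end{definition}

Let $\wn$ be the group of complex nonsingular, real nonsingular, unitary or real orthogonal matrices of order $n$. Unless stated otherwise it is the first of these, $\gcn$.

\medskip
\noindent\textbf{The GJBD problem.}\quad Among all pairs $(\tau_n,W)$ in which $W\in\wn$ is a $\tau_n$-diagonalizer of $\mathcal{A}$, find one whose partition has the most parts.
\medskip

There are two lines of algebraic work on this problem. The first studies matrices that commute with the $A_i$ in a suitable sense. Maehara and Murota \cite{mm} took this route for orthogonal diagonalizers. Cai and Liu \cite{cl} treated real nonsingular ones through the equations $A_iS=S^{\T}A_i$, and gave a criterion for all solutions to be equivalent. Fang, Huang and Huang \cite{fhh} use the same equations, in the language of Harrison's centers, for symmetric and Hermitian sets. The second line uses the polynomial $P_{\mathcal{A}}(\lambda)=\sum_{i=0}^p\lambda^iA_i$. Cai, Shi and Xu \cite{csx} handled Hermitian sets, with $P_{\mathcal{A}}$ regular and its eigenvalues simple, by a spectral decomposition. Cai, Cheng and Shi \cite{ccs} allowed arbitrary sets and found a more elementary argument, the simplest earlier one that we know.

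The main theorem of \cite{ccs}, Theorem~3.1 there, concerns a basis $X=[x_1,\dots,x_n]$ of eigenvectors of $P_{\mathcal{A}}$ whose eigenvalues have geometric multiplicity one. It says that the diagonalizer $W$ of any solution agrees with $X$ up to a column permutation and a block diagonal factor. The proof assigns each eigenvalue to the spectrum of one diagonal block, cuts $W^{-1}X$ accordingly into blocks that may be rectangular, shows that the off-diagonal ones vanish, and proves by a rank inequality that the diagonal ones are square. Two further theorems follow. The equivalence of all solutions is derived from the connected components of a graph. A bound for the approximate problem is derived from an eigenvector error bound of Nakatsukasa and Tisseur \cite{nt}, which involves a linearization and its generalized Schur form.

We replace the proof of the main theorem by one observation: \emph{the columns of $W^{-1}X$ are eigenvectors of $\Lambda=\diag(I_{n_1},2I_{n_2},\dots,tI_{n_t})$}. The theorem then only says that two diagonalizations of $\Lambda$ have the same eigenvalues and eigenspaces. No spectra of blocks are compared and no ranks are counted. The matrix $\Lambda$ is borrowed from the first line of work: it appears in the proof of \cite[Lemma~2.3]{cl}. Our step is to let it act on the one-dimensional kernels of the polynomial.

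We also prove the other two theorems, so that all three are covered. Equivalence follows by intersecting two decompositions, and this works for each of the four groups $\wn$. The approximate bound follows from a singular value inequality for block diagonal matrices, in place of the bound from \cite{nt}. Here we prove a corrected statement: a quantity in \cite[(3.5)]{ccs} is printed as the reciprocal of what it should be, and the bound fails if that formula is taken literally. All our references to \cite{ccs} are to the arXiv version. The proofs below use only textbook linear algebra.

Section~\ref{sec:pre} sets up the observation above. Section~\ref{sec:main} contains the theorems and their proofs. Section~\ref{sec:eg} gives two examples concerning the approximate bound, and section~\ref{sec:con} concludes.

\bigskip
\noindent{\bf Notations.}\quad
We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\kappa_2(Z)=\|Z\|_2\|Z^{-1}\|_2$, and $\sigma_1(G)\ge\dots\ge\sigma_n(G)$ for the singular values of $G$. Spans are taken over $\mathbb{C}$. For any matrix set $\mathcal{B}=\{B_i\}_{i=0}^q$ we put $P_{\mathcal{B}}(\lambda)=\sum_{i=0}^q\lambda^iB_i$.

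\section{Preliminary and motivation}\label{sec:pre}

A pair $(\lambda,x)$ with $x\ne0$ and $P_{\mathcal{A}}(\lambda)x=0$ is an \emph{eigenpair} of $P_{\mathcal{A}}$. The \emph{geometric multiplicity} of $\lambda$ is $\dim\ker P_{\mathcal{A}}(\lambda)$. We allow $\det P_{\mathcal{A}}$ to vanish identically.

For a partition $\tau_n=(n_1,\dots,n_t)$ let $\Lambda=\diag(I_{n_1},2I_{n_2},\dots,tI_{n_t})$. The $(k,\ell)$ block of $\Lambda G-G\Lambda$ is $(k-\ell)G_{k\ell}$, so
\begin{equation}\label{eq:comm}
G\in\dtau\quad\Longleftrightarrow\quad G\Lambda=\Lambda G.
\end{equation}
Thus $\Lambda$ maps the kernel of every $G\in\dtau$ into itself. When that kernel is a line, it is spanned by an eigenvector of $\Lambda$. Eigenvalues of geometric multiplicity one supply exactly such kernels.

\section{Main results}\label{sec:main}

Subsection~\ref{sub:exact} treats the exact problem. Subsection~\ref{sub:approx}, which is independent of it, treats the approximate one.

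\subsection{On exact GJBD problem}\label{sub:exact}

The following is \cite[Theorem~3.1]{ccs}, stated for an arbitrary diagonalizer.

\begin{theorem}\label{thm1}
Let $(\lambda_j,x_j)$, $j=1,\dots,n$, be eigenpairs of $P_{\mathcal{A}}$ such that $X=[x_1,\dots,x_n]$ is nonsingular and each $\lambda_j$ has geometric multiplicity one. For every $\tau_n$-diagonalizer $W$ of $\mathcal{A}$ there are a permutation matrix $\Pi$ and a nonsingular $D\in\dtau$ with $WD=X\Pi$. In particular, if $(\tau_n,W)$ solves the GJBD problem over $\gcn$, then so does $(\tau_n,X\Pi)$.
\end{theorem}

\begin{proof}
Let $Z=W^{-1}X$. The matrix $W^{\HH}P_{\mathcal{A}}(\lambda_j)W$ commutes with $\Lambda$, and its kernel is spanned by the $j$th column of $Z$. This column is therefore an eigenvector of $\Lambda$, and so $Z^{-1}\Lambda Z$ is diagonal. Being similar to $\Lambda$, it equals $\Pi\Lambda\Pi^{\T}$ for a permutation matrix $\Pi$. Hence $D=Z\Pi$ commutes with $\Lambda$, that is, $D\in\dtau$. Finally $WD=X\Pi$, and $(X\Pi)^{\HH}A_i(X\Pi)=D^{\HH}(W^{\HH}A_iW)D\in\dtau$.
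\end{proof}

Write a $\tau_n$-diagonalizer as $W=[W_1,\dots,W_t]$, where $W_k$ has $n_k$ columns, and call the column spaces of the $W_k$ its \emph{block subspaces}. Two solutions are \emph{equivalent} if one arises from the other by reordering the $W_k$ and multiplying each on the right by a nonsingular matrix. This is the same as having the same block subspaces up to order. The case $\wn=\gcn$ of the next theorem is \cite[Theorem~3.2]{ccs}.

\begin{theorem}\label{thm2}
Let $\mathcal{B}=\{B_i\}_{i=0}^q$ satisfy $\subspan\mathcal{B}=\subspan\mathcal{A}$. Suppose that $P_{\mathcal{B}}$ has $n$ linearly independent eigenvectors $x_1,\dots,x_n$ whose eigenvalues have geometric multiplicity one. Then, for each of the four choices of $\wn$, any two solutions of the GJBD problem of $\mathcal{A}$ are equivalent.
\end{theorem}

\begin{proof}
Take two solutions, with block subspaces $\mathcal{V}_1,\dots,\mathcal{V}_t$ and $\mathcal{V}'_1,\dots,\mathcal{V}'_t$. Both also diagonalize $\mathcal{B}$, so by Theorem~\ref{thm1} each of these subspaces is spanned by some of the $x_j$. The nonzero intersections $\mathcal{V}_k\cap\mathcal{V}'_\ell$ thus form a direct sum decomposition of $\mathbb{C}^n$ that refines both given ones.

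Vectors $u,v$ from different intersections satisfy $u^{\HH}A_iv=0$, because the intersections differ in $k$ or in $\ell$. So bases of the intersections, placed side by side, form a diagonalizer. It can be chosen in $\wn$: the intersections have real bases if both solutions are real, and are mutually orthogonal if both are unitary. By maximality there are at most $t$ nonzero intersections. The refinement therefore coincides with each of the two decompositions.
\end{proof}

\begin{remark}
The proofs use only that $P_{\mathcal{A}}(\lambda_j)$ lies in $\subspan\mathcal{A}$. Both theorems therefore hold for any basis $x_1,\dots,x_n$ in which each $x_j$ spans the kernel of some member of $\subspan\mathcal{A}$. This includes an eigenvector at infinity when $\dim\ker A_p=1$.
\end{remark}

\subsection{On approximate GJBD problem}\label{sub:approx}

Assume $n\ge2$, since there is no off-diagonal part when $n=1$. We need a quantitative form of the statement that a one-dimensional kernel lies in a single block. It is a residual-over-gap estimate of the kind familiar from Davis and Kahan \cite{dk}.

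\begin{lemma}\label{lem}
Let $G\in\dtau$ and $z\in\mathbb{C}^n$. There is a vector $y$, obtained by keeping one block of $z$ and setting the others to zero, such that
\[
\sigma_{n-1}(G)\,\|z-y\|_2\le\|Gz\|_2 .
\]
\end{lemma}

\begin{proof}
The singular values of $G$ are those of its diagonal blocks. Keep a block in which the smallest one occurs. The other blocks have all their singular values at least $\sigma_{n-1}(G)$, so $\sigma_{n-1}(G)\|z-y\|_2\le\|G(z-y)\|_2$. The vector $G(z-y)$ is $Gz$ with one block set to zero.
\end{proof}

\begin{theorem}\label{thm3}
Let $W$ be nonsingular, and put $D_i=\Bdiag_{\tau_n}(W^{\HH}A_iW)$, $E_i=\OffBdiag_{\tau_n}(W^{\HH}A_iW)$ and $\mathcal{D}=\{D_i\}_{i=0}^p$. Suppose that $\mu\ge0$ and
\[
\|E_i\|_2\le\mu\|W^{\HH}A_iW\|_2\qquad\text{for } i=0,\dots,p.
\]
Let $(\lambda_j,x_j)$, $j=1,\dots,n$, be eigenpairs of $P_{\mathcal{A}}$ such that $X=[x_1,\dots,x_n]$ is nonsingular and $\gamma_j=\sigma_{n-1}(P_{\mathcal{D}}(\lambda_j))>0$ for all $j$. Set
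\[
\eta_0=\max_j\frac{1}{\gamma_j}\sum_{i=0}^p|\lambda_j|^i\|W^{\HH}A_iW\|_2,\qquad
\kappa=\kappa_2(W^{-1}X),\qquad \delta=\sqrt{n}\,\kappa\mu\eta_0 .
\]
Then there is a permutation matrix $\Pi$ such that, for every $i$,
\begin{equation}\label{eq:bound}
\|\OffBdiag_{\tau_n}(\Pi^{\T}X^{\HH}A_iX\Pi)\|_2\le(\kappa^2\mu+2\delta+\delta^2)\,\|X^{\HH}A_iX\|_2 .
\end{equation}
\end{theorem}

\begin{proof}
Every matrix $B$ satisfies $\|\Bdiag_{\tau_n}(B)\|_2\le\|B\|_2$, and hence $\|\OffBdiag_{\tau_n}(B)\|_2\le2\|B\|_2$. So we may assume $\delta<1$.

Let $Z=W^{-1}X=[z_1,\dots,z_n]$. Then $P_{\mathcal{D}}(\lambda_j)z_j=-\sum_i\lambda_j^iE_iz_j$, and Lemma~\ref{lem} gives a one-block truncation $y_j$ of $z_j$ with $\|z_j-y_j\|_2\le\mu\eta_0\|z_j\|_2$. Write $Y=[y_1,\dots,y_n]=Z(I-K)$. Then
\[
\|K\|_F\le\|Z^{-1}\|_2\|Z-Y\|_F\le\mu\eta_0\|Z^{-1}\|_2\|Z\|_F\le\delta<1,
\]
so $Y$ is nonsingular. At most $n_k$ of its columns can be supported in block $k$, and since $\sum_kn_k=n$, exactly $n_k$ are. Reordering the eigenpairs, which defines $\Pi$, we may assume that $Y=\Bdiag_{\tau_n}(Z)$. In particular $\|Y\|_2\le\|Z\|_2$.

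Fix $i$ and let $B=X^{\HH}A_iX=Z^{\HH}(D_i+E_i)Z$. Expanding $Y^{\HH}(D_i+E_i)Y=(I-K)^{\HH}B(I-K)$ gives
\[
B=Y^{\HH}D_iY+Y^{\HH}E_iY+R,\qquad R=K^{\HH}B+BK-K^{\HH}BK .
\]
The first term is block diagonal and the second has zero diagonal blocks. Therefore
\[
\|\OffBdiag_{\tau_n}(B)\|_2\le\|Z\|_2^2\|E_i\|_2+\|R\|_F .
\]
It remains to insert $\|E_i\|_2\le\mu\|Z^{-1}\|_2^2\|B\|_2$ and $\|R\|_F\le(2\delta+\delta^2)\|B\|_2$.
\end{proof}

The bound in \cite[Theorem~3.3]{ccs} is expressed through a linearization, which we introduce only to compare the constants. Let $M=\diag(I,\dots,I,D_p)$, of order $np$. Let $N$ have $-I$ on its block superdiagonal, $[D_0,\dots,D_{p-1}]$ as its last block row, and zeros elsewhere. For each $j$ take a generalized Schur form
\[
Q_j^{\HH}(\lambda M+N)U_j=\begin{bmatrix}\ast&\ast\\0&\lambda M_j+N_j\end{bmatrix},
\]
with $Q_j,U_j$ unitary and $M_j,N_j$ of order $np-1$. In \cite{ccs} a particular eigenvalue $\mu_j$ of $P_{\mathcal{D}}$ is put in the leading position, but any choice will do here. Define
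\begin{equation}\label{eq:g}
g_j=\|(\lambda_jM_j+N_j)^{-1}\|_2,\qquad \rho_j=\Big(\sum_{i=0}^{p-1}|\lambda_j|^{2i}\Big)^{1/2},
\end{equation}
\[
\eta=\max_j\frac{g_j}{\rho_j}\sum_{i=0}^p|\lambda_j|^i\|W^{\HH}A_iW\|_2 .
\]
The formula printed in \cite[(3.5)]{ccs} is the reciprocal of this $g_j$; see Example~\ref{eg1}. With this correction, \cite[Theorem~3.3]{ccs} is contained in the following statement.

\begin{corollary}\label{cor}
In Theorem~\ref{thm3}, replace the hypothesis $\gamma_j>0$ by the existence of the inverses in \eqref{eq:g}. Then \eqref{eq:bound} holds, and $\kappa^2\mu+2\delta+\delta^2\le C\mu$, where
\[
C=\kappa\left[\sqrt{n}\,\eta+\kappa(1+\sqrt{n}\,\mu\eta)(1+\sqrt{n}\,\mu\eta+\sqrt{n}\,\eta)\right].
\]
\end{corollary}

\begin{proof}
Fix $j$ and let $u(x)=[x^{\T},\lambda_jx^{\T},\dots,\lambda_j^{p-1}x^{\T}]^{\T}$. Then $\|u(x)\|_2=\rho_j\|x\|_2$ and $\|(\lambda_jM+N)u(x)\|_2=\|P_{\mathcal{D}}(\lambda_j)x\|_2$. Consider the plane spanned by right singular vectors of $P_{\mathcal{D}}(\lambda_j)$ for its two smallest singular values. It contains a unit vector $x$ with $u(x)$ orthogonal to the first column of $U_j$. For this $x$ the Schur form gives
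\[
\gamma_j\ge\|P_{\mathcal{D}}(\lambda_j)x\|_2=\|(\lambda_jM+N)u(x)\|_2\ge\|u(x)\|_2/g_j=\rho_j/g_j>0 .
\]
So Theorem~\ref{thm3} applies and $\eta_0\le\eta$. With $\varepsilon=\sqrt{n}\,\mu\eta$ we have $\delta\le\kappa\varepsilon$, and since $\kappa\ge1$,
\[
C\mu=\kappa^2\mu(1+\varepsilon)^2+(\kappa+\kappa^2)\varepsilon+\kappa^2\varepsilon^2\ge\kappa^2\mu+2\delta+\delta^2.\qedhere
\]
\end{proof}

\begin{remark}
In \cite[Theorem~3.3]{ccs} it is also assumed that the $\mu_j$ have geometric multiplicity one, that their eigenvectors are linearly independent, that $\mathcal{D}$ admits no further splitting, and that $W$ and $X$ have unit columns. None of this is needed above.
\end{remark}

\begin{remark}
The passage from $x$ to $u(x)$ and the use of the trailing Schur block in the last proof come from the bound of \cite{nt}, as quoted in \cite[Lemma~3.2]{ccs}. Splitting $W^{-1}X$ into a block diagonal matrix and a small error also follows \cite{ccs}. There the block diagonal matrix is built from eigenvectors of $P_{\mathcal{D}}$. Taking it to be a truncation of $W^{-1}X$ is what removes those eigenvectors and the hypotheses on them.
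\end{remark}

\section{Examples}\label{sec:eg}

The first example shows that the correction \eqref{eq:g} is necessary.

\begin{example}\label{eg1}
Let $n=2$, $p=1$, $\tau_n=(1,1)$, $W=I_2$ and, for $s>0$,
\[
A_1=I_2,\qquad A_0=I_2+s\begin{bmatrix}0&1\\2&1\end{bmatrix}.
\]
We may take $\mu=2s$. The eigenpairs of $P_{\mathcal{A}}$ are
\[
\lambda_1=-1-2s,\quad x_1=\tfrac1{\sqrt5}[1,2]^{\T},\qquad
\lambda_2=-1+s,\quad x_2=\tfrac1{\sqrt2}[1,-1]^{\T},
\]
and $P_{\mathcal{D}}(\lambda)=\diag(\lambda+1,\lambda+1+s)$. Read literally, \cite[(3.5)]{ccs} makes $g_j$ the distance from $\lambda_j$ to the eigenvalue of $P_{\mathcal{D}}$ other than $\mu_j$, and $\mu_j$ is chosen to minimize it. This gives $\mu_1=-1$, $\mu_2=-1-s$ and $g_1=g_2=s$. The corresponding eigenvectors are the columns of $I_2$, and all hypotheses of \cite[Theorem~3.3]{ccs} hold. As $s\to0$, $\kappa$ is constant and $\eta\to0$, so $C\mu\to0$. Yet $X^{\HH}A_1X$ does not depend on $s$ and has off-diagonal entries $-1/\sqrt{10}$. The printed bound thus fails for small $s$.
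\end{example}

The second example explains why $R$ is measured in the Frobenius norm in the proof of Theorem~\ref{thm3}.

\begin{example}
Let $\tau_n=(1,1,1)$, $e=[1,1,1]^{\T}$ and $B=I_3-\frac23ee^{\T}$. Then $\|B\|_2=1$, whereas $\|\OffBdiag_{\tau_n}(B)\|_2=\frac43$. So $\OffBdiag_{\tau_n}$ cannot in general be dropped inside a spectral norm, as is done in the line after \cite[(3.12b)]{ccs}. Corollary~\ref{cor} shows that the constant $C$ is nevertheless valid.
\end{example}

\section{Conclusion}\label{sec:con}

Block diagonality is commutation with a single diagonal matrix, and that matrix preserves kernels. This is all that is needed to read the diagonalizers of $\mathcal{A}$ from a basis of eigenvectors of $P_{\mathcal{A}}$ whose eigenvalues have geometric multiplicity one. The equivalence of the solutions then follows by common refinement. In the approximate problem, the role of the multiplicity hypothesis is played by the second smallest singular value of $P_{\mathcal{D}}(\lambda_j)$, and its positivity yields the bound \eqref{eq:bound} without a linearization.

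\end{document}
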